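\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{First-Order Complexity of Constrained Nonlinear Dynamic Games:\\
Quadratic Lower Bounds, and Nearly Linear Time\\ under a Stagewise Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the total cost of computing an open-loop Nash
equilibrium grows with the horizon $T$, for stages of fixed dimension. An
algorithm may query the data and derivatives of any stage at any point. We
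prove that $\Omega(T^2)$ queries are necessary, even with randomization, one
player and box constraints, in two classes whose constants are polynomial in
$T$. The first has a strongly convex total cost and piecewise linear dynamics.
The second is smooth and satisfies restricted strong monotonicity, under which
projected gradient converges linearly. For the second class the bound is tight
up to a logarithm. We then show that $O(T\log(T\kappa/\epsilon))$ queries and
nearly as few exact arithmetic operations give accuracy $\epsilon$ whenever the
first-order conditions have a stagewise quadratic certificate of size $\kappa$.
The algorithm is deterministic, converges globally and is not given the
certificate. It covers some nonmonotone games and some games with nonlinear
dynamics. The complexity of general nonlinear games that are both smooth and
strongly monotone remains open.
\end{abstract}

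\section{Introduction}

This paper is about the work needed to find an open-loop Nash equilibrium
(OLNE) of a constrained, discrete-time dynamic game with $T$ stages. Di and
Lamperski \cite{DL20} showed how to run projected gradient and Douglas--Rachford
iterations on such games at a cost linear in $T$. Under monotonicity and
convexity assumptions these iterations converge linearly. The number of
iterations, however, depends on a condition number, which is already of order
$T^2$ for an integrator with quadratic costs. Their results therefore leave open
whether temporal structure can make the \emph{whole computation} nearly linear
in $T$.

Below we review three lines of work on this question.

Newton-type methods for dynamic games converge quickly near a regular solution
\cite{DL19,ALG,ZB,RG}. Monotone linear-quadratic games with polyhedral
constraints can also be solved by quadratic programming \cite{BT}.

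Cutting-plane methods converge globally and depend only logarithmically on
conditioning. They apply to monotone variational inequalities (VIs)
\cite{Lu,NOR} and to problems with the weaker Minty property \cite{AFSZ,SFJ}.
Applied to a dynamic game, the best of them use about $T$ gradients, and hence
about $T^2$ evaluations of single stages. The black-box lower bounds of
\cite{NY} do not show that this is necessary, because they do not let the
algorithm inspect the stages.

Inspecting the stages does help in convex optimization. Sums of low-dimensional
convex functions can be minimized with a nearly linear number of subgradient
queries \cite{DJLPY}, and in nearly linear time when the treewidth is bounded
\cite{DLY}. These results cover one player with linear dynamics and convex stage
costs. They are the closest predecessors of this paper.

\subsection{Our Contribution}

We first show that nearly linear cost is impossible for nonlinear dynamics in
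general. Theorem~\ref{thm:lower} gives an $\Omega(T^2)$ lower bound in fixed
state dimension, for randomized algorithms that may query any stage at any state
and action. It holds for strongly convex problems with piecewise linear
dynamics, so the bounds of \cite{DJLPY,DLY} do not extend to that class. It also
holds for smooth problems with restricted strong monotonicity, on which
projected gradient converges linearly from every starting point. There it is
tight up to a logarithm, and derivatives of higher order do not help. We know of
no earlier superlinear power of $T$ as a lower bound in this model.

We then give a condition that restores nearly linear cost. It asks that
uniqueness of the solution be provable by adding one quadratic inequality per
stage (Definition~\ref{def:cert}). Theorem~\ref{thm:upper} solves every such
problem in nearly linear time without knowing the inequalities. The condition
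requires neither monotonicity nor linear dynamics. The main new step is an
inertia count, which finds a stage worth querying by bisection.

There are two limits to these results. Neither theorem settles the general case
of nonlinear games that are both smooth and strongly monotone. Also, running
time is counted in exact real operations, and we make no claim about bit
complexity or practical speed.

\subsection{Paper Outline}

Section~\ref{sec:form} defines the games, the queries and the certificates.
Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:alg} develops
the algorithm, and Section~\ref{sec:examples} applies it to two classes of games.
Section~\ref{sec:conclusion} lists open questions. The longer proofs are in
Appendix~\ref{app}.

\section{Problem Formulations and Solution Concepts}
\label{sec:form}

Unmarked norms of vectors and matrices are Euclidean and spectral norms. We write
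$t_+=\max\{t,0\}$, and we take $T\ge2$ and $0<\epsilon\le1/2$.

\subsection{Dynamic Games and Stage Queries}

\begin{problem}\label{prob:game}
\textbf{Constrained dynamic game}\\
Let $u_k=(u_{1,k},\dots,u_{N,k})$ and $y_k=(x_k,u_k)$, and let $x_0$ be given.
Player $n$ solves
\begin{align*}
\min_{u_{n,0},\dots,u_{n,T}}\quad&J_n=\sum_{k=0}^Tc_{n,k}(y_k)\\
\text{s.t.}\quad&x_{k+1}=f_k(y_k)\quad(0\le k<T),\qquad
P_ky_k\in G_k\quad(0\le k\le T).
\end{align*}
Here $P_k$ selects the constrained coordinates and $G_k$ is nonempty, closed and
convex.
\end{problem}

An OLNE is a feasible action sequence at which no player gains by a feasible
unilateral change. Let $\Pi_k$ be the projection onto $G_k$. By \emph{box
constraints} we mean that each action coordinate lies in $[-1,1]$ and the states
are free.

\begin{definition}
\textbf{Stage query}\\
A stage query specifies $k$ and an arbitrary point $y_k$. It returns the values
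and first derivatives of $f_k,c_{1,k},\dots,c_{N,k}$ at $y_k$, together with one
requested value of $\Pi_k$. At a kink of a piecewise smooth function, the
derivative returned is that of one adjacent piece, chosen by the oracle.
\end{definition}

The point $y_k$ need not lie on a trajectory, so multiple shooting is allowed.

\subsection{Variational Inequality Formulation}

Eliminate the states and let $\J(u)$ collect the gradient of each $J_n$ with
respect to player $n$'s actions. A forward and a backward pass compute $\J(u)$
from $T+1$ stage queries \cite{DL20}. With box constraints, an OLNE $u^\star$
satisfies $\ip{\J(u^\star)}{u-u^\star}\ge0$ for all $u$ in the box. Linear
convergence of projected gradient needs only the following consequence of strong
monotonicity.

\begin{definition}
\textbf{Restricted strong monotonicity}\\
The game is restricted $\mu$-strongly monotone at a feasible $u^\star$ if
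\begin{equation}\label{eq:rsm}
\ip{\J(u)}{u-u^\star}\ge\mu\norm{u-u^\star}^2\quad\text{for all feasible }u.
\end{equation}
\end{definition}

The next lemma is standard \cite{KV,Lu}. Appendix~\ref{app:standard} gives the
short proof.

\begin{lemma}\label{lem:standard}
Assume box constraints, a fixed action dimension and \eqref{eq:rsm}. Let
$L\ge\mu$ bound both $\norm{\J}$ and the Lipschitz constant of $\J$ on the box.
A projected gradient step $u\mapsto u^+$ of size $\mu/L^2$ satisfies
\[
(1+\mu^2/L^2)\norm{u^+-u^\star}^2\le\norm{u-u^\star}^2 .
\]
Moreover, $O(T^2\log(TL/(\mu\epsilon)))$ stage queries suffice to find $u^\star$
within distance $\epsilon$.
\end{lemma}

\subsection{Stagewise Equations and Certificates}

Introduce costates $\Omega_{n,k}$ and multipliers $v_k$ shared by the players. Put
$\mathcal H_{n,k}=c_{n,k}+\Omega_{n,k+1}^\top f_k+v_k^\top P_ky_k$, omitting the
middle term when $k=T$. The first-order conditions consist of the initial
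condition and
\begin{equation}\label{eq:kkt}
\begin{aligned}
x_{k+1}&=f_k(y_k),&\qquad\Omega_{n,k}&=\nabla_{x_k}\mathcal H_{n,k},\\
0&=\nabla_{u_{n,k}}\mathcal H_{n,k},&P_ky_k&=\Pi_k(P_ky_k+v_k).
\end{aligned}
\end{equation}
A solution is an OLNE if each player's problem is convex. Otherwise it must be
checked player by player, as in \cite{DL20}. Group the unknowns by time, treat
the initial condition as an extra stage, and increase $T$ by one. Then
\eqref{eq:kkt} takes the following form, and one stage query evaluates one $R_k$.

\begin{problem}\label{prob:chain}
\textbf{Stagewise equations}\\
Find $z=(z_1,\dots,z_T)$, with $z_k\in\R^{d_k}$, such that
\[
R_k(z_k,z_{k+1})=0\in\R^{e_k},\qquad k=0,\dots,T.
\]
Here $d_0=d_{T+1}=0$, $\sum_ke_k=\sum_kd_k$, and $d_k,e_k\le m$.
\end{problem}

We write an argument of $R_k$ as $a=(a',a'')\in\R^{d_k}\times\R^{d_{k+1}}$.

\begin{definition}\label{def:cert}
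\textbf{Stagewise certificate}\\
Let $z^\star$ solve Problem~\ref{prob:chain} and put
$a_k^\star=(z_k^\star,z_{k+1}^\star)$. A stagewise certificate of size
$\kappa\ge2$ consists of matrices $Y_k^\star$ and quadratic forms $Q_k$ such that
\begin{subequations}
\begin{align}
\ip{R_k(a)}{Y_k^\star(a-a_k^\star)}&\ge Q_k(a-a_k^\star)
&&\text{for all }k\text{ and }a,\label{eq:cert1}\\
\textstyle\sum_{k=0}^TQ_k(h_k,h_{k+1})&\ge\norm h^2/\kappa
&&\text{for all }h=(h_1,\dots,h_T).\label{eq:cert2}
\end{align}
\end{subequations}
We also require $\norm{Y_k^\star},\norm{Q_k},\norm{a_k^\star}\le\kappa$ and
$\norm{R_k(a)}\le\kappa(1+\norm a)$.
\end{definition}

The forms $Q_k$ may be indefinite. Summing \eqref{eq:cert1} shows that $z^\star$
is the only solution, just as \eqref{eq:rsm} shows that $u^\star$ is the only
solution of the VI. The difference is that each inequality \eqref{eq:cert1}
concerns a single stage.

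\section{Quadratic Lower Bounds}
\label{sec:lower}

Both constructions make the cost depend on a secret only through a few labels
carried by the state. The labels must cross half the horizon before the terminal
cost responds to them, and each response says little about the secret. Notation
introduced here is local to this section and Appendix~\ref{app:smooth}.

Let $K=\lfloor T/2\rfloor-1\ge2$. There is one player, with scalar actions and
box constraints. Only $u_1,\dots,u_K$ enter the dynamics. Every other action has
cost $u_k^2$ and optimal value $0$, and we leave these actions out of the
formulas. Stages not mentioned below keep the state unchanged.

\subsection{Hiding a Function in Lookup Tables}

We give random names to the states of an automaton, as is done for group
elements in \cite{Shoup}. Let $o$ be a vector-valued function of words over a
finite alphabet $\mathcal A$. Assume that $o$ is the output of a deterministic
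automaton with at most $C$ states. Let $*$ be a new letter.

\begin{lemma}\label{lem:tables}
For every $q\ge1$ there is an integer $M$, depending only on $C,K,q$ and
polynomial in them, with the following property. For each such $o$ there are
random tables $H(h,b)\in\{0,\dots,M\}$ and $O(h)$, indexed by $1\le h\le M$ and
$b\in\mathcal A\cup\{*\}$, such that:
\begin{enumerate}
\item Start at $h=1$ and apply $h\leftarrow H(h,b)$ for the letters of a word $w$
and then $K$ times for $b=*$. The result satisfies $O(h)=o(w)$. Every entry of
$O$ is zero or an output of the automaton.
\item Any algorithm that reads at most $q$ table entries can be simulated, up to
total variation distance $1/10$, by an algorithm whose only access to $o$ is at
most $q/K$ evaluations.
\end{enumerate}
\end{lemma}

\begin{proof}
Add a counter $i\in\{0,\dots,K\}$ to the automaton. Letters of $\mathcal A$ are
allowed when $i=0$. The letter $*$ is allowed when $i<K$ and increments $i$. Make
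$30q^2$ copies of each extended state, so there are at most $C'=30q^2C(K+1)$
copies. Let $M=1+30C'^2$ and give the copies independent uniform names in
$\{2,\dots,M\}$. Add one more copy of the initial state, named $1$.

For each copy and allowed letter, choose independently and uniformly one of the
$30q^2$ copies of the successor, and record its name in $H$. Record in $O$ the
outputs of the copies with $i=K$. All other entries are zero. If two names
coincide, use a fixed injective naming instead. This proves the first claim.

The simulator keeps the tree of letter sequences explored so far. It answers a
new lookup of a known name and an allowed letter with an independent uniform
name. It evaluates $o$ when $O$ is read at a known name with counter $K$. It
repeats earlier answers and answers every other lookup with zero. Each evaluated
word has its own path of $K$ edges labeled $*$, so there are at most $q/K$
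evaluations.

Couple the simulator to the tables by using the true name of a copy the first
time that copy is reached. The two runs agree unless two names coincide, or two
distinct lookups reach the same copy, or a lookup uses the name of an unreached
copy. In the simulated run, unused successor choices and the names of unreached
copies are independent of all previous answers. The probabilities of a first
failure of the three kinds are therefore at most $C'^2/(M-1)$, $q^2/(30q^2)$ and
$qC'/(M-1)$. Each is at most $1/30$.
\end{proof}

\subsection{A Strongly Convex Problem with Piecewise Linear Dynamics}
\label{sec:convex}

For a secret $\sigma\in\{1,\dots,K\}$ let
\begin{equation}\label{eq:convex}
J_\sigma(u)=\max_{k\ne\sigma}u_k+\frac1{2(K-1)}\sum_{k=1}^K(u_k-1)^2 .
\end{equation}
This function is $1/(K-1)$-strongly convex. Its minimizer is the unit vector
with a one in position $\sigma$, as equal weights on the terms of the maximum
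give a zero subgradient there.

Apply Lemma~\ref{lem:tables} with $\mathcal A=\{1,\dots,K\}$, and with $o$ equal
to $1$ on the one-letter word $\sigma$ and $0$ elsewhere. The state is
$(a,g,l)\in\R^3$ and starts at $(-2,0,0)$. Put $\pi_h=(g-|l-hg|)_+$ for
$1\le h\le M$. Stage $k\in\{1,\dots,K\}$ charges $(u_k-1)^2/(2(K-1))$ and sets
\begin{align*}
a^+&=\max\{a,u_k\},\\
g^+&=\min\{g,(a-u_k)_+\}+(u_k-a)_+,\\
l^+&=\textstyle\sum_hh\min\{\pi_h,(a-u_k)_+\}+H(1,k)(u_k-a)_+.
\end{align*}
If $g\ge0$ and $l=h_0g$ for a name $h_0$, then $\pi_{h_0}=g$ and the other
$\pi_h$ vanish. By induction, after stage $K$ the number $a$ is the largest
action, $a-g$ is the second largest, and $l=gH(1,k)$ for a maximizing index $k$.

Each of the next $K$ stages sets $l^+=\sum_hH(h,*)\pi_h$. The terminal cost is
$a-\sum_hO(h)\pi_h$. It equals $a-g$ if $\sigma$ is a maximizing index and $a$
otherwise. Thus the total cost is \eqref{eq:convex}.

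A query to one of the stages $1,\dots,K$ involves one table entry. At a later
stage, a query with $g>0$ involves at most three. For $g\le0$ all $\pi_h$ vanish,
and the oracle returns the derivative on that half-space, which involves none.

\subsection{A Smooth Problem with Restricted Strong Monotonicity}
\label{sec:smooth}

Now the secret is $\sigma\in\{-1,1\}^K$. The cost reads the signs of the actions
for as long as the actions stay near $\pm1$. If all signs read are correct, it
rewards moving the next action toward its correct value. If one is wrong, it
rewards retreating in all the actions read, which avoids singling out the wrong
one.

Let $\delta=1/(8K)$. Rescale a fixed smooth step to obtain a nonincreasing $\chi$
with $\chi=1$ on $(-\infty,1/4]$ and $\chi=0$ on $[1/4+\delta,\infty)$. For
$0\le k\le K$ define
\[
\psi(t)=(1-t^2)+(1-t^2)^2,\qquad S_k=\sum_{i=1}^k\psi(u_i),\qquad
s_k=S_k+k\delta,\qquad\omega_k=\chi(s_k).
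\]
Put $\omega_{K+1}=0$ and $\lambda_k=\omega_k-\omega_{k+1}$. On the box, the
$\lambda_k$ are nonnegative and sum to one.

The set $\{S_k<1/2\}$ is a neighborhood of the support of $\omega_k$, and on it
$|u_i|>1/2$ for all $i\le k$. On this set, let $j_k$ be the length of the longest
common prefix of $\sigma$ and
$(\operatorname{sign}u_1,\dots,\operatorname{sign}u_k)$. With
$\Delta_i=1-\sigma_iu_i$ and $\Delta_{K+1}=0$, define
\begin{equation}\label{eq:smooth}
V_k=k-2j_k+\frac14\begin{cases}S_k+\Delta_{k+1},&j_k=k,\\-S_k,&j_k<k,\end{cases}
\qquad J_\sigma=\sum_{k=0}^K\lambda_kV_k .
\end{equation}
A term is zero where $V_k$ is undefined. Appendix~\ref{app:smooth} proves the
following lemma.

\begin{lemma}\label{lem:smooth}
On the box, $J_\sigma$ is smooth, its first two derivatives are bounded by a
polynomial in $K$, and
\[
\ip{\nabla J_\sigma(u)}{u-\sigma}\ge\norm{u-\sigma}^2/(768K).
\]
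Its unique minimizer is $\sigma$, and it is strongly convex near $\sigma$.
\end{lemma}

It remains to produce $J_\sigma$ from smooth dynamics of fixed dimension. For a
sign word of length $k\le K$, let $o\in\R^3$ list the coefficients of $V_k$ as an
affine function of $(S_k,u_{k+1})$, constant term first. An automaton with states
$(k,j_k)$ computes $o$, so Lemma~\ref{lem:tables} applies with $C=(K+1)^2$.
Extend the tables to real arguments by $H(t,b)=\sum_hH(h,b)\zeta(t-h)$, and
likewise for $O$. Here $\zeta$ is a fixed smooth function supported in
$[-1/3,1/3]$ with $\zeta(0)=1$. Fix also a smooth $\vartheta$ that equals $0$ on
$(-\infty,0]$ and $1$ on $[1/2,\infty)$.

The state has $18$ coordinates: $S$, a name $h$, and four slots in $\R^4$.
Initially $h=1$ and the rest is zero. For $0\le k\le K$, stage $k+1$ receives
$S=S_k$ and adds
\[
(\gamma_kh,\ \lambda_k,\ \lambda_kS_k,\ \lambda_ku_{k+1}),\qquad
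\gamma_k=\chi(s_k-\delta)\bigl(1-\chi(s_{k+1}+\delta)\bigr),
\]
to slot $k\bmod4$. For $k=K$ we omit the second factor of $\gamma_k$ and replace
$u_{K+1}$ by $0$. For $k<K$ the stage also sets
\[
S^+=S+\psi(u_{k+1}),\qquad
h^+=\vartheta(u_{k+1})H(h,1)+\vartheta(-u_{k+1})H(h,-1).
\]
Each of the next $K$ stages applies $H(\cdot,*)$ to the first entry of every
slot. The terminal cost sums, over the slots, the inner product of $O$ at the
first entry with the other three entries.

We check that this cost is $J_\sigma$ on the box. If $\lambda_k>0$, then
$\gamma_k=1$ and $h$ is the exact name of the first $k$ signs. If $\gamma_k$ and
$\gamma_{k'}$ are nonzero and $k<k'$, then
$(k'-k-1)\delta\le s_{k'}-s_{k+1}<3\delta$, so $k'-k\le3$. Each slot therefore
receives at most one nonzero vector. The slot that receives vector $k$
contributes $\lambda_kV_k$ if $\lambda_k>0$, and zero otherwise.

Near any point, the data of a stage involve at most four table entries. Feasible
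states have size polynomial in $T$. Stage derivatives of any fixed order at $y_k$
are bounded by a polynomial in $T$ and $\norm{y_k}$.

\subsection{The Number of Queries}

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following holds for all large $T$. Consider either
of these classes of one-player games with scalar actions and box constraints.
\begin{enumerate}
\item[(a)] The state dimension is $3$, the dynamics are continuous and piecewise
linear with Lipschitz constants polynomial in $T$, and the total cost is
$1/T$-strongly convex.
\item[(b)] The state dimension is $18$, the stage data are smooth with the
polynomial bounds of Section~\ref{sec:smooth}, and the hypotheses of
Lemma~\ref{lem:standard} hold with $L$ and $1/\mu$ polynomial in $T$. In addition,
$\J$ is strongly monotone near the equilibrium.
\end{enumerate}
Any randomized algorithm that finds the equilibrium of each game in the class
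within distance $1/2$, with probability at least $2/3$, makes at least $cT^2$
stage queries in the worst case. In case (b) this remains true if queries return
derivatives of all orders.
\end{theorem}

\begin{proof}
Use the constructions above with $q=\lfloor K^2/20\rfloor$ and a uniformly random
secret. An algorithm making at most $q/4$ stage queries reads at most $q$ table
entries, and a correct answer identifies $\sigma$. By Lemma~\ref{lem:tables}, we
could then identify $\sigma$ with probability at least $2/3-1/10$ from $r\le K/20$
evaluations of $o$.

In case (a) an evaluation tests one index, so the success probability is at most
$(r+1)/K$.

In case (b), answer an evaluation at $w$ by revealing $\sigma$ through the first
position after its common prefix with $w$. This determines $o(w)$. Each newly
revealed bit except the last must match a value chosen in advance, so at most two
new bits are revealed in expectation. By Markov's inequality, at least $K/2$ bits
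are revealed with probability at most $4r/K\le1/5$. The other bits remain
uniform, so the success probability is at most $1/5+2^{-K/2}$.

Both bounds give a contradiction for large $K$.
\end{proof}

The theorem extends to any fixed $N$ by adding players who pay only for the
squares of their own actions. With Lemma~\ref{lem:standard}, it places the query
complexity of class (b) between $\Omega(T^2)$ and $O(T^2\log T)$.

\section{The Stagewise Cutting-Plane Method}
\label{sec:alg}

We now assume that Problem~\ref{prob:chain} has a stagewise certificate. The
method makes its cuts in the space of possible certificates, where a single stage
evaluation gives a valid cut. Searching over affine maps and recovering a
solution from the weights of the cuts follows \cite{PR,DFFPS,NOR}.

\subsection{Cuts from a Single Stage}

Let $p$ consist of a matrix $Y_k$ and a vector $b_k$ for $0\le k\le T$, and a
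polynomial $W_k$ of degree at most two on $\R^{d_k}$ for $1\le k\le T$. Put
$W_0=W_{T+1}=0$. The $W_k$ play the role of storage functions \cite{Willems}. Let
$p_k\in\R^{D_k}$ list the free coefficients of $(Y_k,b_k,W_k,W_{k+1})$. Thus
$D_k=O(m^2)$, and consecutive $p_k$ overlap. One evaluation of $R_k$ determines
the \emph{cut}
\[
g_{k,a}(p_k)=\ip{R_k(a)}{Y_ka-b_k}+W_k(a')-W_{k+1}(a''),
\]
which is a nonzero linear function of $p_k$. For an affine function $\ell$, let
$|\ell|$ denote the largest absolute value of its coefficients, including the
constant term.

\begin{lemma}\label{lem:storage}
There is $p^\star$, with coefficients bounded by a polynomial in $m$ and
$\kappa$, such that $g_{k,a}(p_k^\star)\ge\norm{a-a_k^\star}^2/(4\kappa)$ for all
$k$ and $a$.
\end{lemma}

\begin{proof}
Let $Q_k'=Q_k-\norm{\cdot}^2/(4\kappa)$. By \eqref{eq:cert2}, the sum of these
forms is positive definite. Hence
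\[
X_k(h_k)=\min_{h_1,\dots,h_{k-1}}\sum_{j<k}Q_j'(h_j,h_{j+1})
\]
is a finite quadratic form, $X_0=X_{T+1}=0$, and
$Q_k'(h',h'')+X_k(h')-X_{k+1}(h'')\ge0$. Setting $h'=0$ or $h''=0$ shows that
$\norm{X_k}\le2\kappa$. Take $Y_k=Y_k^\star$, $b_k=Y_k^\star a_k^\star$ and
$W_k=X_k(\,\cdot-z_k^\star)$, and apply \eqref{eq:cert1}.
\end{proof}

\subsection{Choosing the Stage by Inertia}

Given a candidate $p$, we want a cut that is nonpositive at $p$. If
$Y_k(z_k,z_{k+1})=b_k$ for all $k$, then the cuts at $z$ telescope to zero, and
one of them will do. But solving these equations takes $\Omega(T)$ time for each
candidate. The next lemma avoids solving them, and works even if they are
singular.

\begin{lemma}\label{lem:inertia}
Let $\beta>0$. By reading $O(\log T)$ of the vectors $p_k$, with $O(m^3\log T)$
operations and no stage query, one can find $k$ and $a$ such that
$g_{k,a}(p_k)\le\beta|g_{k,a}|$.
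\end{lemma}

\begin{proof}
Let $\widetilde W_k(\tau,h)$ be the quadratic form on $\R^{1+d_k}$ with
$\widetilde W_k(1,h)=W_k(h)$. For $k\le T$ let $n_k$ be its number of positive
eigenvalues, and put $n_{T+1}=1$. Define
\[
\iota_k=n_k-\sum_{j<k}(e_j-d_j),
\]
where the sums are computed once in advance. Then $\iota_0=0$ and
$\iota_{T+1}=1$. Bisection finds $k$ with $\iota_k\le0<\iota_{k+1}$, and so
$n_{k+1}\ge n_k+e_k-d_k+1$.

Symmetric Gaussian elimination gives a subspace of dimension $1+d_k-n_k$ on which
$\widetilde W_k\le0$, and one of dimension $n_{k+1}$ on which
$\widetilde W_{k+1}\ge0$. For $k=T$ the latter is $\R$. Their product has
dimension at least $e_k+2$. We impose $e_k+1$ linear equations on it: the two
$\tau$ coordinates agree, and $Y_kh=\tau b_k$, where $h=(h',h'')$. There is a
nonzero solution, and it satisfies
\[
\widetilde W_k(\tau,h')-\widetilde W_{k+1}(\tau,h'')\le0.
\]

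If $\tau\ne0$, then $a=h/\tau$ gives $g_{k,a}(p_k)\le0$. If $\tau=0$, normalize
$\norm h=1$ and take $a=sh$ with $s\ge1$. The growth bound on $R_k$ gives
$g_{k,a}(p_k)\le3\kappa s\norm{p_k}_1$. The squares of the coordinates of $a$ are
coefficients of $g_{k,a}$ up to sign, so $|g_{k,a}|\ge s^2/(2m)$. It suffices to
take $s=\max\{1,6m\kappa\norm{p_k}_1/\beta\}$.
\end{proof}

\subsection{The Algorithm}

Stage $k$ keeps $D_k+1$ affine functions of $p_k$, called \emph{rows}. They form a
basis of the affine functions on $\R^{D_k}$. Initially they are
\begin{equation}\label{eq:init}
1+(p_k)_1,\quad\dots,\quad1+(p_k)_{D_k},\quad1-\textstyle\sum_j(p_k)_j .
\end{equation}
Let $\ell_1,\dots,\ell_{n_r}$ be the rows of all stages, and give row $i$ a weight
$w_i$. To \emph{rescale} row $i$ means to set $\ell_i\leftarrow w_i\ell_i$ and
$w_i\leftarrow1$. The current rows determine
\begin{equation}\label{eq:ls}
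\hat p=\arg\min_p\sum_i(\ell_i(p)-5)^2,\qquad\hat w_i=(5-\ell_i(\hat p))/4 .
\end{equation}
The minimizer is unique because the rows of each stage form a basis.

Let $\nu=1+\max_kD_k$ and $\delta=1/(48\nu)$. Let $q\ge2$ be a power of two, and
let $B=(Tm\kappa/\epsilon)^{c_0}$ for a sufficiently large absolute constant
$c_0$. Algorithm~\ref{alg} states the method. Its row exchange adapts the simplex
update of Yamnitsky and Levin \cite{YL}.

\begin{algorithm}[ht]
\caption{Stagewise Cutting-Plane Method}\label{alg}
\begin{algorithmic}
\State Initialize the rows by \eqref{eq:init} and set $w=\one$
\While{$|\ell_i|\le B$ for all $i$}
\If{$\norm{w-\one}_q>\delta$}\Comment{rescaling step}
\State Rescale a row with $|w_i-1|\ge\delta n_r^{-1/q}$
\ElsIf{$\norm{\hat w-w}_q>\delta$}\Comment{centering step}
\State $w\leftarrow w+\delta(\hat w-w)/\norm{\hat w-w}_q$
\Else\Comment{cutting step}
\State Find $k,a$ by Lemma~\ref{lem:inertia} with $p=\hat p$ and $\beta=\delta/B$
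\State Evaluate $R_k(a)$, and rescale all rows of stage $k$
\State Write a positive multiple of $g_{k,a}$ in these rows as
$g=\sum_ic_i\ell_i$ with $\norm c_1=1$
\State Set $\ell_i\leftarrow(1-c_i/(8\nu))\ell_i$ for these rows
\State Add $g/(8\nu)$ to a row $j$ with the largest $c_j$
\EndIf
\EndWhile
\State Return the weighted means \eqref{eq:output}
\end{algorithmic}
\end{algorithm}

Every row is a nonnegative combination of initial rows and cuts. Following the
updates therefore gives a representation
\begin{equation}\label{eq:rep}
\sum_{i\text{ in stage }k}w_i\ell_i=\alpha_k+\int g_{k,a}\,d\theta_k(a).
\end{equation}
Here $\alpha_k$ is a nonnegative combination of the initial rows, and $\theta_k$
is a nonnegative measure on the queried points, with total mass $|\theta_k|$. The
output is
\begin{equation}\label{eq:output}
z_k=\frac1{|\theta_k|}\int a'\,d\theta_k(a),\qquad k=1,\dots,T.
\end{equation}
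To compute it, each row carries the mass and the first moment of its own measure.

The vectors $\hat p$, $\hat w$ and $w$ can change at every stage in a single
iteration, so they are stored implicitly.

\begin{lemma}\label{lem:tree}
There is $b=O(m^2)$ such that, with $S=\binom{q+b}{b}$, each iteration of
Algorithm~\ref{alg} takes $S^{O(1)}\log T$ operations. Initialization and output
take $S^{O(1)}T\log T$ operations.
\end{lemma}

The next theorem gives the total cost. Operations are exact real additions,
multiplications, divisions, square roots and comparisons. The proofs of the
theorem and of Lemma~\ref{lem:tree} are in Appendices~\ref{app:upper}
and~\ref{app:tree}.

\begin{theorem}\label{thm:upper}
Suppose that Problem~\ref{prob:chain} has a stagewise certificate of size
$\kappa$. Given only $\kappa$, $\epsilon$, the dimensions and access to the maps
$R_k$, Algorithm~\ref{alg} returns $z$ with $\norm{z-z^\star}\le\epsilon$ after
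\[
O\bigl(Tm^6\log(Tm\kappa/\epsilon)\bigr)
\]
stage evaluations. For fixed $m$ and a suitable $q$, it uses
$T(\log T)^{O(1)}\log(T\kappa/\epsilon)$ operations, where the constants and the
exponent depend on $m$. For fixed $q$ and arbitrary $m$, it uses
$O(T^{1+2/q}m^{O(q)}\log T\,\log(Tm\kappa/\epsilon))$ operations.
\end{theorem}

\section{Examples}
\label{sec:examples}

We give two classes of games with stagewise certificates. The number of players
and the stage dimensions are fixed. ``Nearly linear cost'' will mean
$O(T\log(TL/\epsilon))$ stage queries and $T(\log T)^{O(1)}\log(TL/\epsilon)$
operations, where the bound $L\ge2$ is given.

\subsection{Linear-Quadratic Games with Convex Constraints}

\begin{corollary}\label{cor:lq}
Let the costs be quadratic and the dynamics affine, with state matrices $A_k$.
Assume that \eqref{eq:kkt} has a solution. Let $L$ bound the norms of that
solution, the coefficients of the game, the points $\Pi_k(0)$ and all products
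$A_jA_{j-1}\cdots A_i$. Assume one of the following.
\begin{enumerate}
\item[(i)] $\J$ is $1/L$-strongly monotone.
\item[(ii)] $P_ky_k=u_k$, each $G_k$ is a product of closed convex sets, and $D\J$
is $1/L$-strongly monotone for some unknown diagonal matrix $D$. The diagonal
entries of $D$ lie in $[1/L,L]$ and are constant on each factor.
\end{enumerate}
Then the solution is an OLNE, and its actions can be found within distance
$\epsilon$ at nearly linear cost.
\end{corollary}

The proof is in Appendix~\ref{app:lq}. Case (i) allows arbitrary convex
constraints that couple the states and actions of a stage. In case (ii) the game
need not be monotone. The weights are like Rosen's \cite{Rosen}, but they may
vary with the stage and the factor, and they are not supplied.

\subsection{Nonlinear Dynamics under a Small-Gain Condition}

Suppose that $P_ky_k=u_k$. Drop the multipliers, fix $\rho>0$, and replace the
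second line of \eqref{eq:kkt} by the equivalent equation
\[
u_k=\Pi_k\bigl(u_k-\rho(\nabla_{u_{n,k}}\mathcal H_{n,k})_{n=1}^N\bigr).
\]
The conditions now read $z=\Phi(z)$. Let $z^i$ range over the blocks $x_k$, $u_k$
and $\Omega_{n,k}$.

\begin{corollary}\label{cor:gain}
Let $z^\star=\Phi(z^\star)$. Suppose that some unknown nonnegative matrix
$\Gamma$, of spectral radius less than one, satisfies
\[
\norm{\Phi^i(z)-\Phi^i(z^\star)}\le\sum_j\Gamma_{ij}\norm{z^j-z^{\star j}}
\quad\text{for all }z\text{ and }i.
\]
If $L$ bounds $\norm{z^\star}$, $\norm\Gamma$ and $\norm{(I-\Gamma)^{-1}}$, then
$z^\star$ can be found within distance $\epsilon$ at nearly linear cost.
\end{corollary}

\begin{proof}
We may set $\Gamma_{ij}=0$ whenever $\Phi^i$ does not involve $z^j$. Let
$\xi=(I-\Gamma)^{-1}\one$ and $\omega=(I-\Gamma^\top)^{-1}\one$. Their entries lie
between $1$ and $O(L\sqrt T)$. With $t_i=\norm{z^i-z^{\star i}}/\xi_i$,
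\[
\frac{\omega_i}{\xi_i}\ip{z^i-\Phi^i(z)}{z^i-z^{\star i}}
\ge\omega_i\xi_it_i^2-\frac12\sum_j\omega_i\Gamma_{ij}\xi_j(t_i^2+t_j^2).
\]
Summing over the equations of one stage gives \eqref{eq:cert1}. Since
$\Gamma\xi=\xi-\one$ and $\Gamma^\top\omega=\omega-\one$, the right sides sum over
all $i$ to $\frac12\sum_i(\omega_i+\xi_i)t_i^2\ge\sum_it_i^2$. This gives
\eqref{eq:cert2}, and all the bounds of Definition~\ref{def:cert} hold with
$\kappa$ polynomial in $T$ and $L$.
\end{proof}

Iterating $\Phi$ can take a number of passes proportional to
$\norm{(I-\Gamma)^{-1}}$. In Corollary~\ref{cor:gain} this quantity appears only
inside a logarithm.

\section{Conclusion and Extensions}
\label{sec:conclusion}

Iterations of linear cost and a linear rate of convergence do not imply that a
dynamic game can be solved in nearly linear time. With nonlinear dynamics and
restricted strong monotonicity, about $T^2$ stage queries are necessary and
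sufficient under box constraints. With a stagewise certificate, even an unknown
one, about $T$ suffice.

The main open case is that of smooth nonlinear dynamics with a strongly monotone
$\J$ and polynomial constants. The problems of Section~\ref{sec:convex} are not
smooth, and those of Section~\ref{sec:smooth} are not monotone on the whole box.
It would also be useful to analyze Algorithm~\ref{alg} in finite precision, and
to obtain polynomial dependence on $m$ together with a polylogarithmic overhead
in $T$.

\appendix
\section{Auxiliary Proofs}
\label{app}

\subsection{Proof of Lemma~\ref{lem:standard}}
\label{app:standard}

Let $\rho=\mu/L^2$, $r=\norm{u-u^+}$ and $s=\norm{u^+-u^\star}$. The projection
inequality, \eqref{eq:rsm} at $u^+$ and the Lipschitz bound give
\begin{align*}
s^2&\le\norm{u-u^\star}^2-r^2-2\rho\ip{\J(u)}{u^+-u^\star}\\
&\le\norm{u-u^\star}^2-r^2-2\rho\mu s^2+2\rho Lrs
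\le\norm{u-u^\star}^2-(\mu^2/L^2)s^2 .
\end{align*}
This is the first claim. It implies
$\frac{\mu^2}{4L^2}\norm{u-u^\star}\le r\le2\norm{u-u^\star}$.

Starting from the box, repeatedly evaluate $\J$ at the centroid $u$ of the current
set and keep the points $v$ with $\ip{\J(u)}{u-v}\ge0$. Stop if $\J(u)=0$, since
then $u=u^\star$. A cut through the centroid of a convex body keeps at most a
fraction $1-1/e$ of its volume \cite{Gr}.

Put $\epsilon'=\epsilon\mu^2/(8L^2)$. As long as all centroids are at least
$\epsilon'$ from $u^\star$, \eqref{eq:rsm} shows that every point of the box within
$\mu\epsilon'^2/L$ of $u^\star$ is kept. Comparing volumes, one of the first
$O(T\log(TL/(\mu\epsilon)))$ centroids is within $\epsilon'$ of $u^\star$. The
centroid with the smallest $r$ is then within $\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}
\label{app:smooth}

On each component of $\{S_k<1/2\}$ the function $V_k$ is a polynomial. This set is
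a neighborhood of the support of $\lambda_k$ in the box. Smoothness and the
derivative bounds follow. Near $\sigma$ we have $\lambda_K=1$ and
$J_\sigma=-K+S_K/4$, which is strongly convex there because $\psi''(\pm1)=6$.

Let a dot denote differentiation in the direction $\sigma-u$. Put $a=\sigma_iu_i$
and $v=1-a^2$. Then $\dot\Delta_i=-\Delta_i$ and
$\dot\psi(u_i)=-2a(1-a)(1+2v)$. Consequently
\[
-2\psi(u_i)\le\dot\psi(u_i)\le-\tfrac23\psi(u_i)\quad\text{if }a\ge\tfrac12,
\qquad\dot\psi(u_i)\ge\tfrac32\quad\text{if }a\le-\tfrac12 .
\]
On $\{S_k<1/2\}$ this gives
\begin{equation}\label{eq:Sdot}
\dot S_k\le-\tfrac23S_k\quad\text{if }j_k=k,\qquad
\dot S_k\ge\tfrac32-2S_k\ge\tfrac12\quad\text{if }j_k<k .
\end{equation}
Summation by parts yields
\[
\dot J_\sigma=\sum_{k=1}^K\dot\omega_k(V_k-V_{k-1})+\sum_{k=0}^K\lambda_k\dot V_k .
\]

Each term of the first sum is nonpositive. To see this, note that
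$V_k-(k-2j_k)\in[-1/8,5/8]$. If $j_k=k$, then $V_k-V_{k-1}\le-1/4$, and
$\dot\omega_k\ge0$ by \eqref{eq:Sdot}. If $j_k<k$, then $j_k=j_{k-1}$, so
$V_k-V_{k-1}\ge1/4$, and $\dot\omega_k\le0$.

For the second sum, let $\lambda_k>0$. There are three cases.
\begin{itemize}
\item If $j_k<k$, then $4\dot V_k\le-1/2$.
\item If $j_k=k<K$, then $\omega_{k+1}<1$, so $S_{k+1}>1/8$. Since
$\psi(u_{k+1})\le4\Delta_{k+1}$, we get
$4\dot V_k\le-\frac23(S_k+\Delta_{k+1})\le-1/48$.
\item If $j_k=k=K$, then $S_K\ge\sum_i\Delta_i\ge\norm{u-\sigma}^2$, so
$4\dot V_K\le-\frac23\norm{u-\sigma}^2$.
\end{itemize}
Because $\norm{u-\sigma}^2\le4K$, in every case
$\dot V_k\le-\norm{u-\sigma}^2/(768K)$. The $\lambda_k$ sum to one, which proves
the inequality. It shows that $J_\sigma$ strictly decreases along every segment
toward $\sigma$, so $\sigma$ is the unique minimizer. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
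\label{app:upper}

\emph{Invariants.} Throughout the run, $\sum_iw_i\ell_i$ is a constant function of
$p$. We call its value $V$. This holds initially by \eqref{eq:init}. Rescaling and
cutting leave the sum unchanged. Centering keeps it constant in $p$, because the
normal equations of \eqref{eq:ls} say that $\sum_i\hat w_i\ell_i$ is constant.
Also $\norm{w-\one}_\infty\le2\delta$ throughout. At $p=0$ the initial rows equal
one and the cuts vanish. Thus $V\ge0$ is the total weight of the initial rows in
\eqref{eq:rep}, summed over the stages.

\emph{Progress.} Let $\Lambda_k$ be the coefficient matrix of the rows of stage
$k$. Put $\phi(t)=t-2t^2$ and
\[
\Psi=\sum_k\log|\det\Lambda_k|+\sum_i\phi(w_i-1)-V .
\]
We use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Rescaling a row with $w_i=1+t$
increases $\Psi$ by $\log(1+t)-\phi(t)\ge t^2$. A rescaling step therefore gains
at least $\delta^2n_r^{-2/q}$.

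For fixed rows, $V=\sum_iw_i\ell_i(\hat p)=\sum_iw_i(5-4\hat w_i)$. Hence $\Psi$
equals $-2\norm{w-\hat w}^2$ plus a term independent of $w$. A centering step
moves a fraction $t=\delta/\norm{\hat w-w}_q<1$ of the way to $\hat w$. It gains at
least $2t\norm{\hat w-w}^2\ge2\delta^2$.

In a cutting step $\norm{\hat w-\one}_\infty\le2\delta$, so
$|\ell_i(\hat p)-1|\le8\delta$. Keep this $\hat p$ fixed. After the rescaling, the
rows of stage $k$ satisfy $|\ell_i(\hat p)-1|\le10\delta$ and $|\ell_i|\le2B$. Thus
$|g|\le2B$, and $g(\hat p)\le2\delta$ by Lemma~\ref{lem:inertia}. It follows that
$\sum_ic_i\le12\delta=1/(4\nu)$. We claim that
\begin{equation}\label{eq:claim}
-\sum_{i\ne j}c_i=c_j-\sum_ic_i\ge\frac1{4\nu}.
\end{equation}
Let $s$ be the sum of the positive $c_i$, so that $\sum_ic_i=2s-1$. If $s\ge1/2$,
then $c_j\ge1/(2\nu)$. If $0<s<1/2$, then
$c_j-\sum_ic_i\ge s/\nu+1-2s\ge1/(2\nu)$. If $s=0$, then $\sum_ic_i=-1$, and
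$c_j\ge-1/2$ because the stage has at least two rows. This proves
\eqref{eq:claim}.

With $\eta=1/(8\nu)$, the new row $j$ is $\ell_j+\eta\sum_{i\ne j}c_i\ell_i$. The
determinant is therefore multiplied by $\prod_{i\ne j}(1-\eta c_i)$. The rows
remain a basis, and the step gains at least $\eta/(4\nu)-\eta^2=1/(64\nu^2)$.

\emph{Number of steps.} An iteration at most doubles $\max_i|\ell_i|$, so this
maximum never exceeds $2B$. Hence
$\sum_k\log|\det\Lambda_k|\le n_r\log(2\nu B)$. Also $\phi\le1/8$. Initially the
$\Lambda_k$ are nonsingular integer matrices, so $\Psi\ge-n_r$. At all times,
then,
\[
(\text{total gain})+V\le E:=n_r\bigl(\log(2\nu B)+2\bigr).
\]
There are at most $64\nu^2E$ cutting steps and at most $En_r^{2/q}/\delta^2$
iterations. Since $n_r\le(T+1)\nu$ and $\nu=O(m^2)$, this gives the number of
evaluations. For fixed $q$, Lemma~\ref{lem:tree} gives the number of operations.
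For fixed $m$, take the least power of two $q\ge\log_2n_r$. Then $n_r^{2/q}\le4$
and $S=(\log T)^{O(1)}$.

\emph{Accuracy.} Below, $C_1$ and $C_2$ denote fixed polynomials in $m$ and
$\kappa$. Each initial row is at least $1-\norm{p_k}_1$. Summing \eqref{eq:rep}
over $k$ therefore gives, for every $p$,
\begin{equation}\label{eq:orth}
\sum_k\int g_{k,a}(p_k)\,d\theta_k=V-\sum_k\alpha_k(p_k)\le E\max_k\norm{p_k}_1 .
\end{equation}
Taking $p=p^\star$ from Lemma~\ref{lem:storage} gives
\begin{equation}\label{eq:moment}
\sum_k\int\norm{a-a_k^\star}^2d\theta_k\le C_1E .
\end{equation}
Taking $W_k\equiv\pm1$ and all other parameters zero shows that $|\theta_k|$ and
$|\theta_{k-1}|$ differ by at most $E$.

At termination some stage $k$ has a row with $|\ell_i|>B$. Its weight is at least
$1/2$, and all coefficients in \eqref{eq:rep} are nonnegative. Moreover,
$|g_{k,a}|\le\kappa(1+\norm a)^2$. Together with \eqref{eq:moment}, these facts
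give
\[
B\le2\Bigl(E+\int|g_{k,a}|\,d\theta_k\Bigr)\le C_2(E+|\theta_k|).
\]
Every stage thus has mass at least $B/C_2-(T+1)E$. Since $E=O(Tm^2\log(mB))$, a
large absolute constant $c_0$ makes this at least $C_1E/\epsilon^2$. Jensen's
inequality and \eqref{eq:moment} now give $\norm{z-z^\star}^2\le\epsilon^2$. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}
\label{app:tree}

As in \cite{DLY}, dense vectors are represented implicitly on an elimination
tree. We locate their large entries by storing power sums.

Use a balanced binary tree whose leaves are the stages. A node is an interval
$I=[j,k]$, with boundary parameters $\beta=(W_j,W_{k+1})$. For fixed $\beta$,
minimize the part of the sum \eqref{eq:ls} belonging to $I$ over the other
parameters in $I$. The minimizer is unique and affine in $\beta$, and the minimum
is quadratic in $\beta$. The node stores this quadratic. It is obtained by adding
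those of the two children and minimizing over their shared polynomial. The same
calculation expresses each child's boundary parameters as an affine function of
$\beta$. One descent from the root therefore gives any $\hat p_k$.

Let $r_I(\beta)$ be the vector of row values in $I$ at this minimizer. Define the
linear map
\[
E_I(t,\tau,\beta)=t\one+\tau r_I(0)+r_I(\beta)-r_I(0).
\]
Its argument $\xi=(t,\tau,\beta)$ has dimension at most $b=O(m^2)$. The part of
$E_I$ belonging to a child $I'$ equals $E_{I'}N_{I'}$, where the matrix $N_{I'}$
comes from the affine boundary map and has size at most $b\times b$. We store the
$N_{I'}$, and we store $E_I$ only at leaves. At the root, $\one=E_I(1,0)$ and
$\hat w=E_I(5/4,-1/4)$.

Each leaf stores a vector $w^I$. An internal node with children $I',I''$ stores a
tag $(s_I,\xi_I)$, which represents
\[
w^I=s_I(w^{I'},w^{I''})+E_I\xi_I .
\]
The actual weight vector is $w^I$ at the root. Each node also stores
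$F_I(s,\xi)=\norm{sw^I+E_I\xi}_q^q$. Since $q$ is even, this is a homogeneous
polynomial with at most $S$ coefficients. It satisfies
\[
F_I(s,\xi)=\sum_{I'\text{ child of }I}F_{I'}\bigl(ss_I,\,N_{I'}(s\xi_I+\xi)\bigr).
\]

An update $w^I\leftarrow sw^I+E_I\xi$ changes the tag of $I$, or its vector if $I$
is a leaf, and makes a linear substitution in $F_I$. It costs $S^{O(1)}$
operations. A tag can be reset to $(1,0)$, without changing $w^I$, by making the
corresponding updates at the two children.

The norms $\norm{w-\one}_q$ and $\norm{\hat w-w}_q$ are $q$th roots of values of
the root polynomial. A centering step is one update at the root. To read or
change a stage, reset the tags on its path from the top down, act on the leaf,
and recompute the path from the bottom up. Nodes off the path keep their maps
$E_I$, so their tags remain valid. To find a row for a rescaling step, descend
while resetting tags, always entering the child with the larger average of
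$|w_i-1|^q$. The leaf reached contains a suitable row. The stopping test concerns
only the rows just changed.

An iteration uses a bounded number of these traversals and one bisection from
Lemma~\ref{lem:inertia}. The bisection can split along the tree, so it also takes
a single descent. Each traversal costs $S^{O(1)}\log T$ operations.
Initialization builds $O(T)$ nodes, and the output reads each leaf once. \qed

\subsection{Proof of Corollary~\ref{cor:lq}}
\label{app:lq}

Let $M$ be the Jacobian of $\J$, and let $Z$ be the linear part of the map
$u\mapsto Py=(P_ky_k)_k$. In case (i) let $D$ denote an identity matrix, and in
case (ii) note that $Z=I$. In both cases
\begin{equation}\label{eq:passive}
-\ip{DZ\,\delta u}{\delta v}\ge\norm{\delta u}^2/L
-L\norm{\delta u}\,\norm{M\delta u+Z^\top\delta v}
\end{equation}
for all $\delta u$ and $\delta v$. Each player's Hessian $M_{nn}$ is symmetric and
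satisfies $D_nM_{nn}+M_{nn}D_n\succ0$, where $D_n$ is the corresponding block of
$D$. Testing this on eigenvectors gives $M_{nn}\succ0$. The given solution, with
actions $u^\circ$ and multipliers $v^\circ$, is therefore an OLNE.

\emph{Regularization.} Let $\eta=\epsilon^2/L^4$ and $s=Py-\eta v$. Replace the
last equation of \eqref{eq:kkt} by $s=\Pi(s+v)$, where $\Pi=(\Pi_k)_k$. This is
equivalent to $v=(Py-\Pi(Py))/\eta$. Eliminating states and costates from the
other equations gives $\J(u)+Z^\top v=0$. After substituting for $v$ and
multiplying by $D$, the left side is continuous and strongly monotone in $u$. So
the modified system has a unique solution $z^\star$.

The vector $v^\star$ is normal to $\prod_kG_k$ at $s^\star$, and $v^\circ$ is
normal at $Py^\circ$. Monotonicity of the normal cones of the factors and
\eqref{eq:passive} give
\[
\norm{u^\star-u^\circ}^2/L+\eta\ip{Dv^\star}{v^\star-v^\circ}\le0 .
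\]
Hence $\norm{v^\star}\le L^2$ and
$\norm{u^\star-u^\circ}^2\le\eta L^4/4=\epsilon^2/4$.

\emph{Certificate.} Let $h=z-z^\star$, with components $\delta u$, $\delta v$ and
so on. The residuals of the three linear equations in \eqref{eq:kkt} and of the
initial condition form a linear function $Fh$. The remaining residual
$r=s-\Pi(s+v)$ satisfies $\ip{\delta s-r}{\delta v+r}\ge0$ on each factor, by firm
nonexpansiveness of projections. Thus, for any $c>0$,
\[
\ip{r}{D(\delta s-\delta v)}+\ip{Fh}{cFh}\ge-\ip{D\,\delta s}{\delta v}+c\norm{Fh}^2 .
\]
This holds separately for the equations of each stage, so it has the form
\eqref{eq:cert1}.

To verify \eqref{eq:cert2}, solve the state and costate recursions with the
entries of $Fh$ as disturbances. Since the products of state matrices are bounded
by $L$, there is $\gamma\ge1$, polynomial in $T$ and $L$, with
\begin{gather*}
\norm{P\delta y-Z\delta u}\le\gamma\norm{Fh},\qquad
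\norm{M\delta u+Z^\top\delta v}\le\gamma\norm{Fh},\\
\norm h^2\le\gamma^2\bigl(\norm{\delta u}^2+\norm{\delta v}^2+\norm{Fh}^2\bigr).
\end{gather*}
Put $\mu_0=\eta/(2L\gamma^2)$. By \eqref{eq:passive},
\begin{align*}
-\ip{D\,\delta s}{\delta v}
&\ge\frac\eta L\bigl(\norm{\delta u}^2+\norm{\delta v}^2\bigr)
-2L\gamma\norm h\,\norm{Fh}\\
&\ge\mu_0\norm h^2-(1+L^2\gamma^2/\mu_0)\norm{Fh}^2 .
\end{align*}
Taking $c=1+L^2\gamma^2/\mu_0$ gives \eqref{eq:cert2}. All bounds in
Definition~\ref{def:cert} hold with $\kappa$ polynomial in $T$, $L$ and
$1/\epsilon$. Apply Theorem~\ref{thm:upper} with accuracy $\epsilon/2$. \qed

\end{document}
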